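# Doubly Stochastic Clustering Reaches the Kesten–Stigum Threshold under Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean projection onto the doubly stochastic matrices often improves an affinity for spectral clustering. Existing theory says when the projection removes every false connection, but not how weak the cluster signal may be. We show that in block models with many clusters it works down to the Kesten–Stigum threshold, the conjectured limit of efficient computation. Above the threshold, the affinity formed from the leading eigenvectors can have almost all of its weight on false connections, and yet its doubly stochastic projection is almost ideal. With a simple deletion step, this remains true when an adversary rewrites a constant fraction of the rows and columns. The fraction depends on neither the number of clusters nor the average degree. In particular, one polynomial-time method achieves almost exact recovery in the symmetric block model whenever that is statistically possible and the signal stays above the threshold, even with $o(n)$ corrupted nodes.

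## 1. Introduction

Spectral clustering depends on how its affinity matrix is normalized. Zass & Shashua (2006) proposed replacing the affinity by the nearest doubly stochastic matrix in Frobenius norm, and Lim et al. (2020) obtained strong empirical results this way. T. Ding et al. (2022) characterized when the projection has no false connections. They also showed that it ignores certain rank-two corruptions, and observed experimentally that it recovers weighted block models on which ordinary spectral clustering fails. This raises two questions. How weak a signal can the projection recover? How much corruption can the resulting method survive?

Block models provide a benchmark for both. Let $\theta$ be the signal eigenvalue divided by the standard deviation of a row sum. The *Kesten–Stigum (KS) threshold* is $\theta=1$ (Decelle et al., 2011). Above it, efficient algorithms achieve positive correlation with the clusters (Massoulié, 2014; Mossel et al., 2018; Bordenave et al., 2018). Below it, there is low-degree evidence that they cannot, provided the number of clusters satisfies $k\ll\sqrt n$ (Chin et al., 2025). For fixed $k$ and clean data, belief propagation can raise the correlation to its optimal value in a range of parameters (Gu & Polyanskiy, 2023).

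Less is known under corruption. With a small linear number of edge edits, positive correlation is achievable down to the threshold for fixed $k$ and fixed degree (J. Ding et al., 2021; Mohanty et al., 2024). When whole nodes are corrupted, J. Ding et al. (2023) achieve this for two clusters. Liu & Moitra (2022) obtain small error with $k$ clusters under node corruption, but need a signal-to-noise ratio polynomial in $k$. The best result we know of, by J. Ding et al. (2025), needs $\theta^2\gtrsim\log k$. Both attain the minimax error rate, and both tolerate only a fraction of corrupted nodes that vanishes as $k$ grows.

**Contributions.** We remove both dependences on $k$ and reach the exact threshold. We first prove two deterministic results. The projection removes any noise that is spread over many entries, even noise much larger than the signal (Theorem 2.1). The leading eigenspace of a corrupted matrix is accurate once it has little weight on the corrupted rows, however large their entries are (Theorem 2.3). We then show that in weighted block models the error in the leading eigenspace is of the kind that the projection removes (Theorem 3.3).

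Together these give arbitrarily small clustering error at any $\theta\ge1+\varepsilon$, with a constant fraction of corrupted nodes, once the degree and the number of clusters exceed constants (Theorem 3.2). The projection takes the fraction of weight on false connections from $1-o(1)$ to $o(1)$ (Proposition 3.6). For graphs, the degree and corruption conditions that we need for almost exact recovery are necessary (Corollary 3.7). We do not obtain the minimax rate at which the error tends to zero.

## 2. Doubly Stochastic Denoising

### 2.1. Problem Formulation

Let $n$ points form clusters $C_1,\dots,C_k$ of sizes $n_1,\dots,n_k$. Put $m=n/k$, and let $l(x)$ be the cluster of point $x$. Define
$$u_l=\mathbf 1_{C_l}/\sqrt{n_l},\qquad U=[u_1,\dots,u_k],\qquad \Pi=UU^\top .$$
The target $\Pi$ is doubly stochastic, has no false connections, and connects each cluster completely. Rows and columns of doubly stochastic matrices sum to $1$ here, and $\operatorname{Proj}$ denotes Euclidean projection onto this set.

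We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms, and $\|\cdot\|_p$ for the entrywise $\ell_p$ norm. Vectors and matrices indexed by a subset are padded with zeros when needed. *Leading* eigenvectors are those whose eigenvalues have the largest modulus.

**The method.** The input is a symmetric matrix $K$, the number $k$, and parameters $\nu,\eta>0$.

1. Set $T=[n]$ and draw $t$ uniformly from $\{0,\dots,\lceil\nu n\rceil-1\}$.
2. Repeat $t$ times: form the projector $P$ onto $k$ leading eigenvectors of $K_{TT}$, draw $x\in T$ with probability $P_{xx}/k$, and delete $x$ from $T$.
3. Form $P$ for the final set $T$, and compute $A=\operatorname{Proj}(P/\eta)$.
4. Run spectral clustering on $A$.

Up to scaling, step 3 is the problem DS-D of T. Ding et al. (2022) with input affinity $P$. The method runs in polynomial time and does not depend on the scale of $K$. Deleting points by eigenvector weight is a known device (Acharya et al., 2022; Mohanty et al., 2024). Stopping at a random time avoids the need to test whether the corruption is gone.

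**False connections.** The feature detection error of an affinity $X$ is
$$\operatorname{FDE}(X)=\frac1n\sum_x\frac{\sum_{y:\,l(y)\ne l(x)}|X_{xy}|}{\sum_y|X_{xy}|},$$
where a zero row contributes $0$.

### 2.2. Optimality Analysis

A doubly stochastic matrix has entrywise $\ell_1$ norm $n$ and operator norm $1$. Each fact protects the projection from one kind of error. The first is used as in the usual analysis of $\ell_1$-constrained least squares.

**Theorem 2.1.** *Suppose $P=\sum_l\rho_lu_lu_l^\top+E+F$, where every $\rho_l\ge\eta$. Then $A=\operatorname{Proj}(P/\eta)$ satisfies*
$$\|A-\Pi\|_F^2\le4\left(\frac{n^2\|E\|_4^4}{\eta^4}\right)^{1/3}+\frac{4\|F\|_*}{\eta}.$$

*Proof.* Let $\Delta=A-\Pi$. Since $\Pi$ is feasible, optimality of $A$ gives $\|\Delta\|_F^2\le\langle P/\eta-\Pi,\Delta\rangle$. The block terms contribute
$$\sum_l(\rho_l/\eta-1)(u_l^\top Au_l-1)\le0 .$$
By Hölder's inequality, for any matrix $\Delta$,
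$$|\langle E+F,\Delta\rangle|\le\|E\|_4\|\Delta\|_1^{1/2}\|\Delta\|_F^{1/2}+\|F\|_*\|\Delta\|. \tag{1}$$
Here $\|\Delta\|_1\le2n$ and $\|\Delta\|\le2$. So $\eta\|\Delta\|_F^2$ is at most twice the larger of $\sqrt{2n}\,\|E\|_4\|\Delta\|_F^{1/2}$ and $2\|F\|_*$. Solving in each case proves the claim. □

Since $\|\Pi\|_F^2=k$, the relative error vanishes when $\|E\|_4^4=o(n/m^3)$ and $\|F\|_*=o(k)$. This allows $\|E\|_F$ to be much larger than $\|\Pi\|_F$. The block levels $\rho_l/n_l$ need not be equal or known.

**Corollary 2.2.** *Suppose $\varepsilon m\le n_l\le m/\varepsilon$ for all $l$. Let $A$ be symmetric and doubly stochastic with $\|A-\Pi\|_F^2\le\delta k$. Then $\operatorname{FDE}(A)\le\sqrt{\delta/\varepsilon}$. Moreover, $\gamma$-approximate $k$-means on the eigenvectors of the $k$ largest eigenvalues of $A$ misclassifies at most $64\gamma\delta n/\varepsilon^3$ points.*

The proof is in the Appendix. A constant $\gamma$ is achievable in polynomial time (Kanungo et al., 2004).

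### 2.3. Removing Corrupted Points

The next result places no bound on the corrupted entries, and its constant does not depend on $k$.

**Theorem 2.3.** *Let $K$ be symmetric and indexed by $T$, and let $S\subseteq T$. Suppose $K_{SS}=M_0+L$, where $M_0,L$ are symmetric, $\|M_0\|\le\Lambda$ and $\operatorname{rank}L\le r$. Suppose that for some $\tau\ge0$ and $0<g\le\Lambda$, the matrix $M_0$ has*

- *at most $k$ eigenvalues of modulus greater than $\tau$, with spectral projector $P_0$;*
- *at least $k-r$ eigenvalues in $[\tau+g,\infty)$.*

*Let $P$ project onto $k$ leading eigenvectors of $K$, and put $b=\sum_{x\in T\setminus S}P_{xx}$. Then*
$$\|P-P_0\|_F^2\le700\,(\Lambda/g)^2(b+r).$$

The proof is in the Appendix. The deletion step makes $b$ small.

**Lemma 2.4.** *Fix $K$ and a set $B'\subseteq[n]$. The final projector of the method satisfies $\mathbb E\sum_{x\in B'}P_{xx}\le k|B'|/(\nu n)$.*

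*Proof.* Run the loop for $\lceil\nu n\rceil$ rounds. Given the past, a round deletes a member of $B'$ with probability $\sum_{x\in B'}P_{xx}/k$. The expectations of these probabilities sum to at most $|B'|$. Now average over the round. □

## 3. Doubly Stochastic Clustering of Block Models

We scale the model so that row sums have variance about $1$.

**Definition 3.1.** Let $0<\varepsilon\le1/2$ and $\omega>0$. An *$(\varepsilon,\omega)$-instance* has $k\le n^{4/5}$ clusters of sizes $\varepsilon m\le n_l\le m/\varepsilon$, and is generated as follows.

*Signal.* The clean matrix is $M=U\Theta U^\top+N$, where $\Theta=\operatorname{diag}(\theta_l)$ and $\theta\le\theta_l\le\theta/\varepsilon$ for some $\theta\ge1+\varepsilon$.

*Noise.* The matrix $N$ is symmetric with zero diagonal. Its entries above the diagonal are independent and centered, with variances $s_{xy}$, and
$$|N_{xy}|\le\omega,\qquad 1-\omega\theta\le\sum_ys_{xy}\le1,\qquad s_{xy}\le\frac{\min(\omega\theta,1/\varepsilon)}{m}.$$

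*Corruption.* An adversary sees $M$ and the clusters. It adds symmetric matrices $L$ and $\Xi$ with $\operatorname{rank}L\le\omega k$ and $\|\Xi\|\le\omega\theta$. It then rewrites, arbitrarily but symmetrically, the rows and columns in a set $B$ of at most $\omega n$ points. The result is $K$.

For a graph with average degree $d$, the noise conditions hold with $\omega$ of order $1/\sqrt d+1/(k\theta)$; see §3.2. For large $k$, the term $L$ absorbs an unknown background mean and the corruptions $v\mathbf 1^\top+\mathbf 1v^\top$ considered by T. Ding et al. (2022).

Throughout, we run the method with $\nu=\sqrt\omega$ and $\eta=\varepsilon$. Asymptotic notation refers to an arbitrary sequence of instances with $\varepsilon$ fixed, $n\to\infty$ and $\omega\to0$. The symbols $o_P$ and $O_P$ denote bounds in probability.

**Theorem 3.2 (Recovery down to the threshold).** *The output satisfies $\|A-\Pi\|_F^2=o_P(k)$. Hence, for every $\varepsilon,\delta$, there are constants $\omega>0$ and $n_0$ with the following property. On every $(\varepsilon,\omega)$-instance with $n\ge n_0$, with probability at least $1-\delta$, we have $\operatorname{FDE}(A)\le\delta$ and at most $\delta n$ points are misclassified.*

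Since $\omega$ does not depend on $k$, the adversary may control far more points than any cluster contains.

### 3.1. Analysis of the Spectral Affinity

Put $\rho_l=1-\theta_l^{-2}$ and $\rho=\operatorname{diag}(\rho_l)$. These are the usual eigenvector overlaps of a spiked matrix (Benaych-Georges & Nadakuditi, 2011). We also need to understand the rest of $P$.

**Theorem 3.3.** *The final projector has the form $P=U\rho U^\top+E+F$, with $\|E\|_4^4=o_P(n/m^3)$ and $\|F\|_*=o_P(k)$.*

The proof uses two lemmas about the clean matrix, both proved in the Appendix. Let $v_x=\sum_yN_{xy}^2$.

**Lemma 3.4.** *With probability $1-o(1)$, $\ \pm N\preceq(1+o(1))\operatorname{diag}(1+v_x)$.*

**Lemma 3.5.** *Let $\Gamma=\Theta+\Theta^{-1}$. There is a random $n\times k$ matrix $Z$, with rows $Z_x$, such that*

(a) $\|MZ-Z\Gamma\|_F=o_P(\theta\sqrt k)$;

(b) $\|Z^\top Z-I\|_*=o_P(k)$;

(c) $\sum_x\|Z_x\|^4=o_P(\omega^{-1/2}n/m^2)$;

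(d) $\|ZZ^\top-U\rho U^\top\|_4^4=o_P(n/m^3)$;

(e) $\sum_x\big(Z_{x,l(x)}-\sqrt{\rho_{l(x)}/n_{l(x)}}\big)^2=o_P(k)$.

*Proof of Theorem 3.3.* We treat unusually noisy rows as corrupted. Let $H=\{x:v_x>1+\sqrt\omega\}$. Since $\mathbb Ev_x\le1$ and $\operatorname{Var}v_x\le\omega^2$, Chebyshev's inequality gives $\mathbb E|H|\le\omega n$. For the final set $T$, put $S=T\setminus(B\cup H)$. Its complement in $[n]$ has size $|S^c|=O_P(\sqrt\omega n)$. Lemma 2.4, applied conditionally on the instance, gives
$$b:=\sum_{x\in T\setminus S}P_{xx}=o_P(k).$$

*Restriction to $S$.* We have
$$\sum_{x\notin S}(1+v_x)^2\le8|S^c|+2\sum_x(v_x-\mathbb Ev_x)^2=O_P(\sqrt\omega n).$$
By Cauchy–Schwarz and Lemma 3.5(c),
$$\sum_{x\notin S}(1+v_x)\|Z_x\|^2=o_P(k). \tag{2}$$
This step needs no independence between $S$ and $Z$.

Lemma 3.4 says that the matrix with entries $N_{xy}/\sqrt{(1+v_x)(1+v_y)}$ has norm at most $1+o(1)$. On that event,
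$$\|N_{SS}\|\le2+o(1),\qquad\|N_{SS^c}Z_{S^c}\|_F^2\le3\sum_{x\notin S}(1+v_x)\|Z_x\|^2. \tag{3}$$
Let $M_0=(M+\Xi)_{SS}$, so that $K_{SS}=M_0+L_{SS}$ and $\|M_0\|\le\Lambda:=3\theta/\varepsilon$. Combining Lemma 3.5(a) with (2) and (3) gives $\|M_0Z-Z\Gamma\|_F=o_P(\theta\sqrt k)$.

The singular values of $Z$ satisfy $\sum_i(\sigma_i-1)^2\le\sum_i|\sigma_i^2-1|=o_P(k)$, by Lemma 3.5(b). So there is a matrix $O$ with orthonormal columns such that $\|Z-O\|_F=o_P(\sqrt k)$. Consequently
$$\|M_0O-O\Gamma\|_F=o_P(\theta\sqrt k). \tag{4}$$

*The spectrum of $M_0$.* Put $g=\varepsilon^2\theta/7$ and $\tau=2+g$. Then $\Gamma\succeq(\theta+\theta^{-1})I\succeq(\tau+2g)I$. By (3), $M_0$ is eventually the sum of a matrix of rank at most $k$ and one of norm at most $\tau$. It therefore has at most $k$ eigenvalues of modulus greater than $\tau$. Let $P_0$ be their projector, and let $P_1$ be the projector for the eigenvalues in $[\tau+g,\infty)$.

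Applying (4) column by column,
$$\|(I-P_1)O\|_F\le\|M_0O-O\Gamma\|_F/g=o_P(\sqrt k).$$
Hence $\operatorname{rank}P_1\ge k-o_P(k)$ and $\|P_0-OO^\top\|_F^2\le2k-2\|P_1O\|_F^2=o_P(k)$.

*Conclusion.* Theorem 2.3 applies to $K_{TT}$ with $r=o_P(k)$ and $\Lambda/g=21/\varepsilon^3$. It yields $\|P-OO^\top\|_F^2=o_P(k)$. This difference has rank at most $2k$, so its nuclear norm is $o_P(k)$. Also $\|OO^\top-ZZ^\top\|_*\le\|O-Z\|_F(\|O\|_F+\|Z\|_F)=o_P(k)$. Thus
$$\|P-ZZ^\top\|_*=o_P(k). \tag{5}$$
Take $F=P-ZZ^\top$ and $E=ZZ^\top-U\rho U^\top$, and use Lemma 3.5(d). □

*Proof of Theorem 3.2.* For $\varepsilon\le1/2$ we have $\rho_l\ge1-(1+\varepsilon)^{-2}\ge\varepsilon=\eta$. Theorems 2.1 and 3.3 give the first claim. The projection of a symmetric matrix is symmetric, so Corollary 2.2 shows that both error measures tend to zero in probability. If the second claim failed, its counterexamples would form a sequence with $\omega\to0$ and $n\to\infty$, a contradiction. □

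Before the projection, the affinity is far from ideal.

**Proposition 3.6 (Effect of the projection).** *If $\theta$ is bounded, then*
$$\|P-\Pi\|_F^2=2\sum_l\theta_l^{-2}+o_P(k),\qquad\operatorname{FDE}(P)=1-o_P(1).$$

The proof is in the Appendix. When all $\theta_l$ are near $1$, the first quantity is near $2k$, the largest possible value for two projectors of rank $k$. The second is unchanged by rescaling rows, so it also holds for the random-walk matrix that Normalized Cut builds from the entries $|P_{xy}|$.

### 3.2. Example: Sparse Graphs

Consider $2\le k\le n^{4/5}$ clusters of size $m$. Edges appear independently, with probability $p\le1/2$ within clusters and $q<p$ between them. Put
$$d=(m-1)p(1-p)+(n-m)q(1-q),\qquad\theta=\frac{m(p-q)}{\sqrt d},\qquad\mathcal I=m(\sqrt p-\sqrt q)^2 .$$
For sparse graphs, $d$ is asymptotic to the average degree.

**Corollary 3.7.** *Suppose $\mathcal I\to\infty$ and $\liminf\theta>1$. Let an adversary rewrite all edges at $\mu n$ nodes and edit a further $\mu nm(p-q)$ edges, where $\mu\to0$. Let $G$ be the resulting adjacency matrix. For suitable $\nu,\eta$, the method applied to $G-q\mathbf 1\mathbf 1^\top$ misclassifies $o_P(n)$ nodes. If $k\to\infty$, it may be applied to $G$ itself.*

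*Proof.* For the clean graph $G_0$,
$$(G_0-q\mathbf 1\mathbf 1^\top)/\sqrt d=\theta\Pi+N-pI/\sqrt d,\qquad N=(G_0-\mathbb EG_0)/\sqrt d .$$
Here $|N_{xy}|\le d^{-1/2}$, $\sum_ys_{xy}=1$, and
$$ms_{xy}\le\frac{mp(1-p)}d\le\min\Big(2,\ \frac1{k-1}+\frac\theta{\sqrt d}\Big).$$
We have $\mathcal I\le mp\le4d$ and $\mathcal I\le m(p-q)^2/p\le k\theta^2$. Hence $d\to\infty$ and $k\theta\to\infty$, and the noise conditions hold with some $\omega\to0$.

At most $2\sqrt\mu\,n$ nodes meet more than $\sqrt\mu\,m(p-q)$ of the further edits. Add these nodes to $B$. After division by $\sqrt d$, the remaining edits form a matrix of norm at most $\sqrt\mu\,\theta$. This matrix and $-pI/\sqrt d$ make up $\Xi$. If $k\to\infty$, the term $q\mathbf 1\mathbf 1^\top/\sqrt d$ can be placed in $L$. Theorem 3.2 now applies. □

*Remark 3.8.* The condition $\mathcal I\to\infty$ is necessary even with no adversary and unlimited computation (Zhang & Zhou, 2016). The condition $\mu\to0$ is also necessary: with constant $\mu$, either budget can erase the labels of a constant fraction of the nodes. For $k\ll\sqrt n$, the remaining condition is the conjectured computational threshold. For larger $k$, that threshold can be beaten on clean data (Chin et al., 2025).

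*Remark 3.9.* For a fixed target error $\delta$ and $\theta\ge1+\varepsilon$, the same proof needs only $d\ge d_0$, $k\ge k_0$ and $\mu\le\mu_0$, with constants depending on $\varepsilon$ and $\delta$. Bounded average degree is therefore covered. So are bounded weights whose within-cluster and between-cluster variances are comparable.

## 4. Conclusion

With many clusters, the error in a spectral affinity is large but spread over many entries, and the doubly stochastic projection removes error of this kind. It therefore turns the weak correlation available just above the KS threshold into almost exact recovery. After random deletions, this survives a fraction of adversarial nodes that does not depend on the number of clusters. It remains open whether the minimax error rate can be attained under the same assumptions.

## A. Additional Proofs

### Proof of Corollary 2.2

Both $A$ and $\Pi$ have unit row sums, so
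$$n\operatorname{FDE}(A)=\sum_{l(x)=l(y)}(\Pi-A)_{xy}\le\sqrt{nm/\varepsilon}\,\sqrt{\delta k}=n\sqrt{\delta/\varepsilon}.$$

Let $Q$ project onto the chosen eigenvectors. It is a nearest rank-$k$ projector to $A$, so $\|Q-\Pi\|_F\le2\sqrt{\delta k}$. Its rows are isometric to the spectral embedding. Replace each row by its $k$-means center to get $\widehat Q$. Since $\Pi$ has $k$ distinct rows, $\|\widehat Q-Q\|_F^2\le\gamma\|\Pi-Q\|_F^2$, and hence $\|\widehat Q-\Pi\|_F^2\le16\gamma\delta k$.

Call $x$ *good* if $\|\widehat Q_x-\Pi_x\|^2<\varepsilon/(2m)$. At most $n'=32\gamma\delta n/\varepsilon$ points are not good. Rows of $\Pi$ from different clusters have squared distance at least $2\varepsilon/m$, so good points from different clusters receive different labels.

At most $n'/(\varepsilon m)$ clusters have no good point. There are only $k$ labels, so at most that many clusters have good points with two or more labels. Outside these split clusters, all good points are correct after relabeling. The number of errors is thus at most $n'+n'/\varepsilon^2$. □

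### Proof of Theorem 2.3

Put $R=T\setminus S$. We may assume $8b+2r<k$, since otherwise $\|P-P_0\|_F^2\le2k$ suffices.

*Step 1: few eigenvalues are huge.* Let $W$ be spanned by those of the $k$ leading eigenvectors whose eigenvalues exceed $4\Lambda$ in modulus. Let $Q$ be its projector and $h=\dim W$. We claim that $h\le8b+2r$.

Suppose $h>0$, and let $\Lambda'>4\Lambda$ be the least modulus among these eigenvalues. On $W^\perp$, the matrix $K$ has norm at most $\Lambda'$. The eigenvectors of one sign span a subspace $W_1\subseteq W$ of dimension at least $h/2$, on which $|y^\top Ky|\ge\Lambda'\|y\|^2$.

The quadratic form $\|z_R\|^2$ on $W$ has trace at most $b$. So there is a subspace $W_2\subseteq W$, of dimension at least $h-4b-r$, on which $\|z_R\|^2\le\|z\|^2/4$ and $Lz_S=0$. For a unit vector $z\in W_2$, put $y=Qz_S$. Then
$$\|y\|\ge\langle y,z\rangle=\|z_S\|^2\ge\tfrac34,\qquad\|z_S-y\|=\|(I-Q)z_R\|\le\tfrac12 .$$
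Since $W$ is invariant under $K$,
$$|y^\top Ky|\le|z_S^\top M_0z_S|+\Lambda'/4<\Lambda'/2<\Lambda'\|y\|^2 .$$
Thus $z\mapsto y$ embeds $W_2$ in $W$, and its image meets $W_1$ only at zero. This gives $h-4b-r\le h/2$, as claimed. In particular $h<k$, so $W$ accounts for every eigenvalue of modulus greater than $4\Lambda$.

*Step 2: the other eigenvectors are accurate.* Let $K'=K(I-Q)$, so $\|K'\|\le4\Lambda$. The matrix $L'=K'_{SS}-M_0$ has rank at most $r+h$ and norm at most $5\Lambda$.

By interlacing, $K$ has at least $k-2r$ eigenvalues in $[\tau+g,\infty)$. Hence at least $k-2r-h$ of its $k$ leading eigenvectors lie in $W^\perp$ and have eigenvalues of modulus at least $\tau+g$. Collect them as the columns of $X$, so that $K'X=X\Sigma$ with $\Sigma$ diagonal. The rows in $S$ give
$$M_0X_S-X_S\Sigma=-L'X_S-K'_{SR}X_R .$$
The right side has Frobenius norm at most $5\Lambda\sqrt{r+h}+4\Lambda\sqrt b$. On the range of $I-P_0$, the spectrum of $M_0$ lies in $[-\tau,\tau]$. Working column by column, and using $r+h\le8(b+r)$, we get
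$$\|(I-P_0)X_S\|_F^2\le330(\Lambda/g)^2(b+r).$$
Also $\|X_S\|_F^2\ge k-2r-h-b\ge k-9(b+r)$. The theorem follows from $\|P-P_0\|_F^2\le2k-2\|P_0X\|_F^2$. □

### Proof of Lemma 3.4

Let $\mathcal B$ be the nonbacktracking matrix of $N$, acting on vectors indexed by ordered pairs through $(\mathcal Bz)_{xy}=\sum_{w\ne x}N_{yw}z_{yw}$. We use the following result of Benaych-Georges et al. (2020, Theorem 2.5).

*Suppose a symmetric matrix has independent centered entries, up to symmetry, with $\sum_ys_{xy}\le1$, $s_{xy}\le\kappa/n$ and $|N_{xy}|\le1/\xi$. Suppose $\kappa\ge1$ and $1\le\xi\le n^{1/10}\kappa^{-1/9}$. Then, for $a\ge0$, the spectral radius of $\mathcal B$ is at least $1+a$ with probability at most $Cn^{3-c\xi\log(1+a)}$, where $C,c>0$ are universal.*

Take $\kappa=k/\varepsilon$ and $\xi=\min(1/\omega,n^{1/100})$. The hypotheses hold for large $n$ because $k\le n^{4/5}$. So with probability $1-o(1)$, the spectral radius is less than $t_0=1+\xi^{-1/2}$.

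We now use the Ihara–Bass identity, as in that paper. For $t\ge t_0$, let $\mathcal H(t)$ have entries
$$\mathcal H(t)_{xx}=1+\sum_y\frac{N_{xy}^2}{t^2-N_{xy}^2},\qquad\mathcal H(t)_{xy}=-\frac{tN_{xy}}{t^2-N_{xy}^2}\quad(x\ne y).$$
If $\mathcal H(t)f=0$ with $f\ne0$, then $z_{xy}=(tf_y-N_{xy}f_x)/(t^2-N_{xy}^2)$ satisfies $\sum_yN_{xy}z_{xy}=f_x$ and $\mathcal Bz=tz$, which is impossible. Since $\mathcal H(t)\to I$ as $t\to\infty$, continuity gives $\mathcal H(t_0)\succ0$.

The off-diagonal entries of $-t_0\mathcal H(t_0)$ are $N_{xy}+N_{xy}^3/(t_0^2-N_{xy}^2)$. Bounding the cubic part by its absolute row sums yields
$$N\preceq\operatorname{diag}\Big(t_0+\frac{(t_0+\omega)v_x}{t_0^2-\omega^2}\Big).$$
The same argument applies to $-N$. □

### Proof of Lemma 3.5

By passing to subsequences, we may assume that $\theta\to\infty$ or that $\theta$ is bounded. If $\theta\to\infty$, take $Z=U\rho^{1/2}$. Then (a) follows from $\mathbb E\|NU\|_F^2\le k/\varepsilon$, and the other claims are immediate.

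Assume now that $\theta$ is bounded. We use self-avoiding walks, following Massoulié (2014). For a walk $\gamma$, let $N_\gamma$ be the product of the entries of $N$ along it. Let $N^{(j)}_{xy}$ be the sum of $N_\gamma$ over self-avoiding walks of length $j$ from $x$ to $y$. Put
$$V_j=N^{(j)}U,\qquad V_{-1}=0,\qquad R_j=NV_j-V_{j+1}-V_{j-1}.$$
Distinct self-avoiding walks from $x$ have distinct edge sets, so their products are orthogonal. Therefore, uniformly in $j$,
$$\mathbb E\|V_j\|_F^2\le k/\varepsilon,\qquad\mathbb E(V_j)_{x,l(x)}^2\le\omega\theta/m\quad(j\ge1). \tag{6}$$

**Lemma A.1.** *Let $\bar\omega=\omega+1/m$. With constants $C$ depending only on $i,j,\varepsilon$ and $\sup\theta$:*

1. $\mathbb E\sum_x\|(V_j)_x\|^4\le Cn/m^2$.
2. $\mathbb E\|U^\top V_j\|_F^2\le C\bar\omega k$ *for* $j\ge1$.
3. $\mathbb E\|R_j\|_F^2\le C\bar\omega k$.
4. $\mathbb E\|V_iDV_j^\top\|_4^4\le C\bar\omega n/m^3$ *for $i+j\ge1$ and any fixed diagonal $D$ with entries in $[0,1]$.*

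*Proof.* Expand each expression into products of entries of $N$ and $\Pi$. In part 4, use $0\le UDU^\top\le\Pi$ entrywise. Group the terms by which indices coincide. Each group has a *shape*, a connected multigraph with one *noise edge* for each distinct entry of $N$ and one *$\Pi$-edge* for each factor of $\Pi$. There are at most $C$ shapes. A shape contributes only if every noise edge has multiplicity at least two.

We use the following counting rule. *A shape whose cycle space has dimension $c$ contributes at most $Cn/m^c$. It gains a further factor $\omega$ if some noise edge has multiplicity at least three or lies on a cycle.*

To prove the rule, use $\mathbb E|N_{xy}|^a\le\omega^{a-2}s_{xy}$ for $a\ge2$. Choose a spanning tree, omitting the specified noise edge if it lies on a cycle. Bound the $c$ edges outside the tree by $s_{xy}\le C\omega/m$ or $\Pi_{xy}\le C/m$. Then sum over the leaves of the tree in turn, using the row sums of $s$ and $\Pi$. The root contributes $n$.

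*Part 1.* We have $\|(V_j)_x\|^2=(N^{(j)}\Pi N^{(j)})_{xx}$. Its square involves two closed walks, each with its own $\Pi$-edge. They are independent in the cycle space, so $c\ge2$.

*Part 2.* In $\operatorname{tr}(\Pi N^{(j)}\Pi N^{(j)})$, the two self-avoiding walks must have the same edges. The shape is a path with two added $\Pi$-edges, so $c=2$.

*Part 3.* We have $R_0=0$, so let $j\ge1$. In row $x$ of $NN^{(j)}$, an edge $xy$ is followed by a self-avoiding walk from $y$. Walks that avoid $x$ give $N^{(j+1)}$. Walks that reach $x$ after at least two steps close a noise cycle. In the squared norm of their contribution to $R_j$, this cycle and the closed walk through the $\Pi$-edge give $c\ge2$.

The remaining walks step immediately to $x$. After subtracting $V_{j-1}$, they contribute
$$\sum_\gamma w_\gamma N_\gamma U_{\operatorname{end}(\gamma)},\qquad w_\gamma=\sum_{y\notin\gamma}N_{xy}^2-1,$$
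to row $x$. The sum runs over self-avoiding walks of length $j-1$ from $x$.

Consider the expected squared norm. For a pair $\gamma\ne\gamma'$, every term in the expansion of $w_\gamma w_{\gamma'}N_\gamma N_{\gamma'}$ has a noise edge of odd multiplicity. Since $c\ge1$, these pairs total at most $C\omega n/m$. For $\gamma=\gamma'$, the factor $w_\gamma$ is independent of $N_\gamma$. It has variance at most $\omega^2$ and mean $O(\omega)$. These terms total at most $C\omega^2n/m$.

*Part 4.* By transposition, assume $i\ge1$. The fourth power of entry $(x,y)$ involves four walks from $x$ to $y$. Each consists of a self-avoiding walk from $x$, its own $\Pi$-edge, and a reversed self-avoiding walk from $y$. If $x=y$, then $c\ge4$, which suffices. If $x\ne y$, differences of the walks give $c\ge3$, and we must show that the extra factor $\omega$ is gained.

Suppose it is not. Then every noise edge is a bridge of multiplicity two. None separates $x$ from $y$, since all four walks would cross it. So no path of noise edges joins $x$ to $y$.

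Now consider the first edge of the first walk. It does not separate $x$ from $y$, so that walk crosses it an even number of times. The self-avoiding part from $x$ crosses it once. The self-avoiding part from $y$ must therefore cross it too, and so visits $x$. This is a path of noise edges from $y$ to $x$, a contradiction. □

We now define
$$Y=\sum_{j=0}^JV_j\Theta^{-j},\qquad Z=Y\rho^{1/2}.$$
Below, $C_J$ denotes constants arising from Lemma A.1 with indices at most $2J+1$. Let $J\to\infty$ so slowly that $C_J\sqrt{\bar\omega}\to0$.

For (a), summing the recurrence that defines $R_j$ gives
$$MY-Y\Gamma=V_{J+1}\Theta^{-J}-V_J\Theta^{-J-1}+\sum_{j=0}^JR_j\Theta^{-j}+U\Theta\sum_{j=1}^JU^\top V_j\Theta^{-j}.$$
By (6) and parts 2 and 3, its expected Frobenius norm is $O\big(((1+\varepsilon)^{-J}+C_J\sqrt{\bar\omega})\sqrt k\big)=o(\sqrt k)$.

For (b), put $G_{ij}=V_i^\top V_j$. Symmetry of $N$ gives
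$$G_{i+1,j}=G_{i,j+1}+G_{i,j-1}-G_{i-1,j}+V_i^\top R_j-R_i^\top V_j .$$
The last two terms have expected nuclear norm at most $C_J\sqrt{\bar\omega}\,k$. By part 2, so does $G_{0j}-\delta_{0j}I$. Induction on $i$ gives $\mathbb E\|G_{ij}-\delta_{ij}I\|_*\le C_J\sqrt{\bar\omega}\,k$ whenever $i+j\le2J$. So $Z^\top Z$ differs from $\rho\sum_{j\le J}\Theta^{-2j}=I-\Theta^{-2J-2}$ by $o_P(k)$ in nuclear norm.

Claim (c) follows from part 1, since $C_J=o(\omega^{-1/2})$. Claim (d) follows from part 4, since
$$ZZ^\top-U\rho U^\top=\sum_{i,j\le J,\ i+j\ge1}V_i\,\rho\,\Theta^{-i-j}V_j^\top .$$
Claim (e) follows from the second bound in (6) by summing a geometric series. □

### Proof of Proposition 3.6

By (1) and Theorem 3.3, for each fixed $C_0\ge1$ we have $\langle E+F,\Delta\rangle=o_P(k)$, uniformly over all $\Delta$ with
$$\|\Delta\|\le1,\qquad\|\Delta\|_F^2\le k,\qquad\|\Delta\|_1\le C_0n .$$
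Taking $\Delta=\Pi$ gives $\langle P,\Pi\rangle=\sum_l\rho_l+o_P(k)$, which is the first claim.

For the second, let $\mathcal X$ be the set of rows of $P$ with $\ell_1$ norm at most $C_0$. Take $\Delta$ to be $P$ with all other rows set to zero. Then
$$\|\Delta\|_F^2=\langle P,\Delta\rangle=\langle U\rho U^\top,\Delta\rangle+o_P(k)\le\frac12\|\Delta\|_F^2+\frac12\sum_{x\in\mathcal X}\frac{\rho_{l(x)}^2}{n_{l(x)}}+o_P(k).$$
On the other hand, (5) and Lemma 3.5(e) give
$$\|\Delta\|_F^2=\sum_{x\in\mathcal X}P_{xx}=\sum_{x\in\mathcal X}\|Z_x\|^2+o_P(k)\ge\sum_{x\in\mathcal X}\frac{\rho_{l(x)}}{n_{l(x)}}-o_P(k).$$
Since $\theta$ is bounded, $\rho_l-\rho_l^2$ is bounded away from zero. Comparing the two displays gives $|\mathcal X|=o_P(n)$.

Finally, the total within-cluster weight of $P$ is at most $\sqrt{nm/\varepsilon}\,\|P\|_F=n/\sqrt\varepsilon$. Therefore
$$1-\operatorname{FDE}(P)\le\frac{|\mathcal X|}{n}+\frac1{C_0\sqrt\varepsilon}.$$
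As $C_0$ is arbitrary, the claim follows. □
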